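\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\dpor}{\delta_{POR}}
\newcommand{\dun}{\delta_{unadj}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Worst-Case Bias of Proximal Inference without Completeness: An Exact Formula and a Rigidity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
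Proximal inference uses two proxies to remove unmeasured confounding, but it can increase bias when the confounder is richer than the proxies. We ask which pairs of proxies are protected against this, whatever the distribution of the confounder and its effects on treatment and outcome. For valid negative controls and bridge models that form a linear space, we compute the exact worst-case ratio of the bias of a solution of the proximal moment equations to the strength of confounding. The formula covers finitely many moment equations, and infinitely many under compactness and continuity. It depends on how well the proxies are aligned and not on how noisy they are. For positive, nondegenerate categorical proxies with equally many levels, no estimator that is consistent under the proximal assumptions has a smaller worst case. We then show that the dimension of the confounder is decisive. For a scalar confounder on a compact interval, the ratio is finite for all extended Chebyshev designs. In two or more dimensions it is generically infinite, for any finite number of moment equations. For just-identified analytic designs that respond to at least two dimensions, it is finite if and only if the two proxies measure the same functions of the confounder, up to one multiplier bounded away from zero and infinity.
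\end{abstract}

\section{Introduction}

Proximal inference adjusts for an unmeasured confounder $U$ by combining a negative control exposure (NCE) $Z$ with a negative control outcome (NCO) $W$ \cite{cui,miao18,miao20,tchetgen}. Its identification results require the proxies to be rich relative to $U$, in the form of completeness or of the existence of bridge functions \cite{kallus}. Since $U$ must absorb every common cause of the proxies, the treatment and the outcome, this requirement will often fail. An investigator would then like to know that the method does not make matters much worse.

Cobzaru, Welsch, Finkelstein, Ng and Shahn \cite{cobzaru} obtained a guarantee of this kind in a linear structural equation model (LSEM) with two independent Gaussian latent variables, one of which affects only the proxies. If both induce $Z$--$W$ associations of the same sign, the proximal estimator is less biased than the unadjusted one. Otherwise its bias can be arbitrarily large. They tentatively advised choosing positively associated proxies, and left open what happens under other data generating processes. Huang and McCartan \cite{huang} have since compared proximal, instrumental variable and regression biases in a partially linear model. Vlassis et al.\ \cite{vlassis} studied many-level confounders through graphical conditions and simulation, and Ghassami et al.\ \cite{ghassami} gave bounds on causal effects that avoid completeness. For direct adjustment on a single proxy, attenuation of bias is known under monotonicity conditions \cite{ogburn}. To our knowledge, none of this work determines which proxies keep the proximal estimator under control for all distributions of $U$.

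This paper gives a necessary and sufficient condition, with the exact constant, and then works out which proxies satisfy it. Positive association is not enough. Each function of $U$ that the NCO can express must be matched, in sign and up to a bounded factor in size, by a function that the NCE can express. Replicate measurements always have this property. Standard measurement models have it when $U$ is a bounded scalar. When $U$ has two or more dimensions it generically fails, and for just-identified analytic designs that respond to two dimensions it forces the proxies to be essentially parallel measurements.

The proofs use several existing ideas. For a fixed distribution of $U$, the proximal moment equations define an oblique projection, whose error is governed by an angle as in Petrov--Galerkin theory \cite{xu}. Bounds on projections that hold for all weightings appear in Stewart \cite{stewart}, and nonsingularity of a matrix product for all positive weightings is characterized by sign vectors in \cite{muller}. The constant in Theorems \ref{thm:scalar} and \ref{thm:rigid} has the Kantorovich--Cassels form \cite{watson}. The role of dimension recalls Mairhuber's theorem on interpolation \cite{mairhuber}, and one step of our rigidity proof adapts the classical argument that a planar web of four families of lines determines a projective structure \cite{blaschke}.

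Section 2 sets up proximal estimation without completeness, and Section 3 defines the scale on which bias is measured. Section 4 gives the worst-case bias formula. Section 5 studies when it is finite. Section 6 contains examples, and Section 7 discusses implications and limitations. Proofs are in the appendices.

\section{Proximal Estimation of the Average Causal Effect}

\subsection{Definitions and Assumptions}

Let $A$ be a binary treatment, $Y$ the outcome and $Y(0),Y(1)$ the potential outcomes. The average causal effect (ACE) is $\E[Y(1)-Y(0)]$. The confounder $U$ takes values in a separable metric space $\cU$. Measured covariates are suppressed, and all statements can be read within a stratum of them.

\begin{assumption}[Consistency]\label{a1} $Y=Y(A)$.
\end{assumption}
\begin{assumption}[Latent positivity]\label{a2} $0<\PP(A=1\mid U)<1$ almost surely.
\end{assumption}
\begin{assumption}[Valid negative controls]\label{a3} $(A,Z)\indep (Y(a),W)\mid U$ for $a=0,1$.
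\end{assumption}

The usual completeness conditions say that $\E[\phi(U)\mid Z,A=a]=0$ implies $\phi(U)=0$, and that $\E[\phi(Z)\mid W,A=a]=0$ implies $\phi(Z)=0$. We assume neither. We also allow components of $U$ that are unrelated to the proxies.

\subsection{Moment Restrictions and Designs}

Fix a treatment level $a$. The analyst chooses a linear space $\cH$ of bridge functions of $W$ and a linear space $\cQ$ of test functions of $Z$, both containing the constants. The analyst then finds $h\in\cH$ with
\begin{equation}\label{eq:moment}
\E[\{Y-h(W)\}q(Z)\mid A=a]=0\qquad\text{for all }q\in\cQ,
\end{equation}
and reports $\E[h(W)]$ as the value of $\E[Y(a)]$. Affine functions give the estimator with treatment interactions studied in \cite{cobzaru}. All functions of categorical proxies give the proximal g-formula of \cite{miao18}. Our results concern exact solutions of \eqref{eq:moment} at the population level.

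A \emph{design} consists of $\cH$, $\cQ$, the law of $W$ given $U$, and the law of $Z$ given $(U,A)$. The analyst need not know these two laws. We require $h(W)$ and $q(Z)$ to have finite conditional second moments at every $u$. The design determines two linear spaces of functions on $\cU$,
\begin{align*}
F&=\{u\mapsto \E[h(W)\mid U=u]:h\in\cH\},\\
G&=\{u\mapsto \E[q(Z)\mid U=u,A=a]:q\in\cQ\}.
\end{align*}
The following condition is in force throughout.

\begin{assumption}[Regularity]\label{a4} At least one of the following holds.
\begin{itemize}
\item[(a)] $G$ is finite-dimensional.
\item[(b)] $\cU$ is compact, the members of $F$ and $G$ are continuous, and each of the conditional second moments above is bounded in $u$.
\end{itemize}
\end{assumption}

When $\cH$ and $\cQ$ have finite bases $(h_i)$ and $(q_j)$, the \emph{rank condition} says that the matrix $\E[h_i(W)q_j(Z)\mid A=a]$ has rank $\dim\cH$. It makes a solution of \eqref{eq:moment} unique. We call such a design \emph{nondegenerate} if, in each arm, the rank condition holds for at least one finitely supported law of $U$.

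\section{Bias Settings}

We hold the design fixed and let everything else vary. A \emph{population} is any joint law that agrees with the design, satisfies Assumptions \ref{a1}--\ref{a3}, and makes the potential outcomes, $1/\PP(A=a\mid U)$, and all $h(W)$ and $q(Z)$ square-integrable. For a population and a solution $h$ of \eqref{eq:moment}, the proximal and unadjusted biases are
\[
\dpor=\E[h(W)]-\E[Y(a)],\qquad \dun=\E[Y\mid A=a]-\E[Y(a)].
\]

Let $P$ be the law of $U$ given $A=a$. Inner products, norms and distances are those of $L^2(P)$. Put
\[
m(u)=\E[Y(a)\mid U=u],\qquad r(u)=\frac{\PP(A=a)}{\PP(A=a\mid U=u)}.
\]
The marginal law of $U$ is $rP$, so $\dun=-\Cov_P(r,m)$. This can vanish by accidental cancellation even when confounding is strong. We therefore measure bias against the \emph{confounding strength}
\[
S=\sd_P(r)\,\sd_P(m),
\]
the scale used in omitted variable bias analysis \cite{chernozhukov}. Always $|\dun|\le S$. We say there is \emph{no cancellation} if $|\dun|=S>0$, that is, if $r$ and $m$ are perfectly correlated. In that case we also compare the two biases directly.

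\section{A Formula for the Worst-Case Bias}

\subsection{Proximal Estimators}

Define the \emph{misalignment} $s\in[0,1]$ and the \emph{amplification factor} $\Gamma\in[1,\infty]$ of a design by
\begin{equation}\label{eq:s}
s=\sup_{f\in F}\ \inf_{g\in G}\ \sup_{u\in\cU}\frac{|f(u)-g(u)|}{1+|f(u)|},
\qquad \Gamma=\frac1{\sqrt{1-s^2}}.
\end{equation}
No distribution of $U$ enters this definition. If $\dim G<\infty$, then $s$ is the least number such that every $f\in F$ has a $g\in G$ with
\begin{equation}\label{eq:match}
|f-g|\le s|f|\quad\text{on }\cU
\end{equation}
(Lemma \ref{lem:dual}). When $s<1$, this $g$ has the same sign and the same zeros as $f$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a4}, the following hold.
\begin{itemize}
\item[(i)] If $s<1$, then in every population every solution of \eqref{eq:moment} satisfies
\[
|\dpor|\le\Gamma\,\dist(m,F)\,\dist(r,G)\le\Gamma S.
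\]
\item[(ii)] If $s<1$ and there is no cancellation, then
\[
\frac{1-\Gamma}2\le\frac{\dpor}{\dun}\le\frac{1+\Gamma}2.
\]
\item[(iii)] If $0<s\le1$, these constants are exact. The supremum of $|\dpor|/S$ over populations with $S>0$ and their solutions is $\Gamma$. Over those with no cancellation, $\dpor/\dun$ has infimum $(1-\Gamma)/2$ and supremum $(1+\Gamma)/2$.
\end{itemize}
In (iii) it suffices to use binary outcomes and propensity scores arbitrarily close to $1/2$. If $\dim G<\infty$, it suffices to let $U$ take at most $\dim G+1$ values. If the design is nondegenerate, one may instead require that $U$ be finitely supported and that the rank condition hold in both arms.
\end{theorem}

Appendix \ref{app:main} contains the proof. For the ACE, the bounds in (i) for the two arms add. The lower bounds carry over to the ACE on taking $Y(1-a)$ to be an independent fair coin.

\begin{corollary}[No amplification]\label{cor:noharm}
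The inequality $|\dpor|\le S$ holds for all populations and solutions if and only if $s=0$. The same is true of the attenuation property $0\le\dpor/\dun\le1$ for all populations with no cancellation. The inclusion $F\subset G$ implies $s=0$, and is equivalent to it if $\dim G<\infty$.
\end{corollary}

In particular, suppose that $Z$ and $W$ are \emph{replicates}, meaning that they are independent and identically distributed given $(U,A)$, and that $\cH\subset\cQ$. Then both properties hold for a confounder of any dimension, however badly completeness fails.

\begin{remark}
Adding independent centered noise to linearly modeled proxies does not change $F$ or $G$. Nor does passing a categorical proxy, modeled without restriction, through an invertible misclassification matrix. Such noise affects precision but leaves $\Gamma$ unchanged.
\end{remark}

\begin{remark}
Evaluate \eqref{eq:s} on a two-point space, with $F$ spanned by the NCO loadings $(\mu_{u1},\mu_{u2})$ and $G$ by the NCE loadings $(\theta_{u1},\theta_{u2})$, all nonzero. Then $s<1$ exactly when $\theta_{u1}\mu_{u1}$ and $\theta_{u2}\mu_{u2}$ have the same sign. In this sense $s<1$ is the nonparametric form of the condition in \cite[Theorem 4]{cobzaru}.
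\end{remark}

\subsection{Other Estimators and Specification Tests}

One might hope to avoid amplification by using more of the observed distribution, or by first testing the proximal model. The next result rules this out for categorical proxies.

\begin{theorem}\label{thm:any}
Let $Z$ and $W$ take $k$ values each, let $\cH$ and $\cQ$ contain all functions, and let $\PP(W=j\mid U=u)>0$ for all $j,u$. Suppose the design is nondegenerate and $s>0$. For every $C<\Gamma$ there are two models with the same law of $(A,Z,W,Y)$:
\begin{itemize}
\item[(1)] a population with this design, with ACE zero, confounding strength $S>0$ in arm $a$ and none in the other arm;
\item[(2)] a model with a $k$-valued confounder and possibly different proxy mechanisms, which satisfies Assumptions \ref{a1}--\ref{a3} and both completeness conditions, and has $|\mathrm{ACE}|>CS$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:any}. Any estimator that is consistent whenever the proximal assumptions hold has asymptotic bias larger than $CS$ in population (1). No test of those assumptions has power above its level against that population. The appendix also treats the remaining case $s=0$, where no such estimator improves on the proximal worst case either.

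\section{Bias Formulas and the Dimension of $U$}

When $F$ and $G$ are finite-dimensional, $w(u)$ and $z(u)$ denote the vectors formed by bases of them.

\subsection{One-Dimensional $U$}

A $k$-dimensional space of smooth functions on an interval is an \emph{extended Chebyshev} space if each nonzero member has at most $k-1$ zeros, counted with multiplicity \cite{karlin}. Polynomials of degree below $k$ and spans of $k$ distinct exponentials are examples. Multiplication by a positive smooth function preserves the property. We call a design extended Chebyshev if $F$ is such a space and $G$ contains one of the same dimension.

\begin{theorem}\label{thm:scalar}
Every extended Chebyshev design on a compact interval has $\Gamma<\infty$. If $\dim F=\dim G=k$, then
\[
\Gamma=\frac{\kappa+1}{2\sqrt\kappa},\qquad
\kappa=\sup\frac{R(u_1,\dots,u_{k-1},x)}{R(u_1,\dots,u_{k-1},y)},
\]
where the supremum is over $k+1$ distinct points and
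\[
R(u_1,\dots,u_k)=\frac{\det[z(u_1),\dots,z(u_k)]}{\det[w(u_1),\dots,w(u_k)]}.
\]
\end{theorem}

See Appendix \ref{app:scalar} for the proof. Each proxy satisfies a condition of its own, and no relation between the two mechanisms is needed.

\subsection{Multidimensional $U$}

In two or more dimensions, finite amplification is exceptional. This remains so with any finite number of test functions of the NCE, and it does not depend on discrete or irregular laws for $U$.

\begin{theorem}\label{thm:generic}
Let $\cU\subset\R^d$, $d\ge2$, be compact and convex with nonempty interior, and let Assumption \ref{a4}(b) hold. Fix $F$ containing a nonconstant function, and fix $n\ge1$. There is an open dense set of $(z_1,\dots,z_n)\in C(\cU,\R^n)$ for which any design with this $F$ and $G=\spn(1,z_1,\dots,z_n)$ has $\Gamma=\infty$.

For each such design and each law $Q$ with support $\cU$, there is a sequence of populations and solutions with $|\dpor|\to\infty$. In all of them the outcome is binary, the ACE is zero, the propensity score lies in $[1/3,2/3]$, and the density of $U$ with respect to $Q$ lies between two fixed positive constants. If the rank condition holds at $P=Q$, the solutions can be taken to be unique.
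\end{theorem}

The proof is in Appendix \ref{app:generic}. For just-identified analytic designs we can describe the exceptions exactly.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\cU\subset\R^d$ be convex with nonempty interior. Suppose that $\dim F=\dim G=k<\infty$, and that the members of $F$ and $G$ are continuous on $\cU$ and real analytic in its interior. Assume that either
\begin{itemize}
\item[(a)] the Jacobian of $w$ has rank at least two at some interior point, or
\item[(b)] $d=1$, $w$ is injective, and some $f\in F$ has at least $k+1$ simple interior zeros.
\end{itemize}
Then $\Gamma<\infty$ if and only if
\[
G=\{\lambda f:f\in F\}
\]
for a single function $\lambda$ with $0<\inf\lambda\le\sup\lambda<\infty$. In that case
\[
\Gamma=\frac{\kappa+1}{2\sqrt\kappa},\qquad\kappa=\frac{\sup\lambda}{\inf\lambda}.
\]
\end{theorem}

The proof is in Appendix \ref{app:rigid}. Condition \eqref{eq:match} lets the ratio $g/f$ depend on $f$. The content of the theorem is that, apart from scale, it cannot. Hypothesis (a) only asks that the NCO respond to more than one direction of $U$. Hypothesis (b) shows that the count of zeros in Theorem \ref{thm:scalar} is nearly the best possible: at most $k-1$ zeros permits any extended Chebyshev partner, whereas $k+1$ simple zeros determine the partner up to $\lambda$.

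\begin{corollary}[Multinomial logit proxies]\label{cor:logit}
Let $\cU\subset\R^d$ be compact and convex with nonempty interior, let $\cH$ and $\cQ$ contain all functions, and for $j=1,\dots,k$ let
\[
\PP(W=j\mid U=u)\propto e^{\alpha_j+\mu_j^Tu},\qquad
\PP(Z=j\mid U=u,A=a)\propto e^{\beta_j+\theta_j^Tu},
\]
where the $\mu_j$ are distinct and the $\theta_j$ are distinct. If $d=1$, then $\Gamma<\infty$. If the $\mu_j$ are not collinear, then $\Gamma<\infty$ if and only if the set $\{\theta_j\}$ is a translate of the set $\{\mu_j\}$.
\end{corollary}

\section{Numerical Examples}

\paragraph{Linear proxies.} Let $W=\mu_0+\mu_u^TU+\epsilon_2$ and $Z=\theta_0+\theta_aA+\theta_u^TU+\epsilon_1$ with $\cU=\R^d$, and use affine bridge and test functions. Two nonconstant affine functions with the same zeros are proportional. By \eqref{eq:match}, $\Gamma=1$ if the column space of $\mu_u$ lies in that of $\theta_u$, and $\Gamma=\infty$ otherwise.

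For example, take $\mu_u=(1,2)^T$, $\theta_u=(2,1)^T$ and $Y(0)=Y(1)=U_1+U_2+\epsilon_3$. Given $A$, let $U$ be Gaussian with mean $(A,A)$, unit variances and correlation $\rho$. The fitted bridge slope is $b=3(1+\rho)/(4+5\rho)$ in both arms. The unadjusted ACE bias is $2$ and the proximal ACE bias is $2-3b$, so their ratio is
\[
\frac{2-3b}{2}=\frac{\rho-1}{8+10\rho}.
\]
It equals $-1.7$ at $\rho=-0.7$ and diverges as $\rho\downarrow-0.8$. All loadings are positive, and $\Cov(Z,W\mid A)=4+5\rho$ stays positive. Thus the guarantee of \cite{cobzaru} does not extend to all positively associated proxies.

\paragraph{Unequal slopes in one dimension.} Let $\cU=[-1,1]$, and let binary $W$ and $Z$ have log odds $u$ and $2u$. By Cauchy's mean value theorem, $R$ takes values in the range of $2\cosh^2(u/2)/\cosh^2u$. Hence $\kappa\le1.873$ and $\Gamma<1.05$.

\paragraph{Unequal slopes in two dimensions.} Let $\cU=[-1,1]^2$, and let a three-level $W$ have log odds $(u_1,u_2)$ against its reference level. If $Z$ has the same log odds, then $\Gamma=1$. If it has log odds $(u_1,u_2+1)$, then $\lambda$ is the ratio of the two normalizing sums, so $\log\kappa\le1$ and $\Gamma<1.13$. If it has log odds $(u_1,1.01u_2)$, then $\Gamma=\infty$.

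\section{Discussion}

When completeness is in doubt, these results support two ways of choosing proxies. If the proxies are believed to respond to one bounded latent trait, standard measurement models give finite amplification even when the two instruments differ. Without that belief, one should seek parallel measurements, and ideally replicates. Replicates are positively associated in a strong sense, since $\Cov(h(Z),h(W)\mid A)\ge0$ for every $h$. The advice of \cite{cobzaru} therefore holds beyond the LSEM once positive association is strengthened to replication. In either case, Theorem \ref{thm:main}(i) turns a bound on confounding strength into a bound on proximal bias with no model for the outcome, the treatment or the distribution of $U$.

There are limits to what has been shown. The guarantees are relative to $S$, so an unadjusted estimator that benefits from cancellation can still beat a proximal estimator with $\Gamma=1$. The factor $\Gamma$ is a worst case and does not say how common bad populations are. Those of Theorem \ref{thm:generic} approach a singular moment matrix, which an analyst could notice, although noisy but aligned proxies produce the same symptom. We have not treated overidentified equations that have no solution. Finally, Theorems \ref{thm:scalar} and \ref{thm:rigid} do not list all designs with finite $\Gamma$. For the remaining single-index designs, and for overidentified or nonanalytic ones, Theorem \ref{thm:main} supplies the criterion but not an explicit classification.

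\appendix
\section*{Appendices}

\section{Deriving the Worst-Case Bias}

\subsection{Preliminary lemmas}

Let $f\in F$ be the conditional mean of $h(W)$, and put $e=f-m$. Conditioning on $U$ and using Assumptions \ref{a1}--\ref{a3} gives
\begin{equation}\label{eq:latent}
h\text{ solves \eqref{eq:moment}}\iff e\perp G\text{ in }L^2(P),
\qquad\qquad \dpor=\langle r,e\rangle.
\end{equation}

\paragraph{Constructing populations.} Let $P$ be finitely supported, or arbitrary under Assumption \ref{a4}(b). Let $m$ and $v$ be essentially bounded under $P$, with $\int v\,dP=0$. For small $\eta>0$ put $r=1+\eta v$. Draw $U$ from $rP$, set $\PP(A=a\mid U)=1/(2r(U))$, and draw the proxies from the design, independently given $(U,A)$. Then $A$ is a fair coin, and $U$ has law $P$ in arm $a$ and $(1+2\eta v)P$ in the other arm. For small $\varepsilon>0$ let
\[
Y(a)\sim\text{Bernoulli}\bigl(\tfrac12+\varepsilon\{m(U)-\langle r,m\rangle\}\bigr),\qquad Y(1-a)\sim\text{Bernoulli}(\tfrac12),
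\]
independently of everything else given $U$. This is a population with ACE zero. If $f\in F$ and $f-m\perp G$, the same affine transformation of $f$ gives a solution. The transformation multiplies $\dpor$, $\dun$ and $S$ by $\varepsilon$, so we ignore it when computing their ratios.

\begin{lemma}\label{lem:dual}
\begin{itemize}
\item[(a)] For $f\in F$, $t>s$ and $\varepsilon>0$ there is $g\in G$ with $|f-g|\le t(|f|+\varepsilon)$. If $\dim G<\infty$, one can take $t=s$ and $\varepsilon=0$.
\item[(b)] For $0<t<s$ there are $f\in F$ and a finite signed measure $\nu$ with
\[
\int g\,d\nu=0\ \ (g\in G),\qquad \int(1+|f|)\,d|\nu|=1,\qquad\int f\,d\nu>t.
\]
If $\dim G<\infty$, then $\nu$ can be supported on at most $\dim G+1$ points.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply \eqref{eq:s} to $f/\varepsilon$ and rescale. If $\dim G<\infty$, the values at some finite set of points determine a member of $G$. The resulting $g$ therefore stay bounded in $G$ as $t\downarrow s$ and $\varepsilon\downarrow0$, and we take a limit point.

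For (b), pick $t'\in(t,s)$ and $f\in F$ whose distance from $G$ exceeds $t'$ in the norm $\sup_u|\phi(u)|/(1+|f(u)|)$. Under Assumption \ref{a4}(b), the Hahn--Banach and Riesz theorems give $\nu$, because the dual norm is $\int(1+|f|)\,d|\nu|$.

If $\dim G<\infty$, the closed convex sets $\{g\in G:|f(u)-g(u)|\le t'(1+|f(u)|)\}$, $u\in\cU$, have empty intersection. Some finite subfamily has compact intersection, so some finite subfamily has empty intersection. By Helly's theorem, at most $\dim G+1$ of the sets suffice. On the corresponding points the distance from $f$ to $G$ is at least $t'$, and we apply Hahn--Banach there.
\end{proof}

Lemma \ref{lem:dual} does not use that $F$ and $G$ contain the constants.

\begin{lemma}\label{lem:angle}
\begin{itemize}
\item[(a)] In every population, $|\langle f,e\rangle|\le s\|f\|\|e\|$ for all $f\in F$ and all $e\perp G$.
\item[(b)] For $0<t<s$ there are a law $P$, a function $f\in F$ and a function $e\perp G$, both essentially bounded with mean zero and norm one, such that $\langle f,e\rangle>t$. If $\dim G<\infty$, then $P$ can be supported on at most $\dim G+1$ points. If the design is nondegenerate, $P$ can instead be a finitely supported law at which the rank conditions of both arms hold.
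\end{itemize}
\end{lemma}

\begin{proof}
With $g$ from Lemma \ref{lem:dual}(a), $|\langle f,e\rangle|=|\langle f-g,e\rangle|\le t(\|f\|+\varepsilon)\|e\|$. Letting $t\downarrow s$ and $\varepsilon\downarrow0$ proves (a).

For (b), take $f$ and $\nu$ from Lemma \ref{lem:dual}(b). Define $dP=d|\nu|/\{c(1+|f|)\}$, where $c$ normalizes $P$, and put $e=d\nu/dP$. Then $e\perp G$ and $|e|=c(1+|f|)$. Hence $\|e\|^2=c$ and $\|f\|^2\le1/c$, so
\begin{equation}\label{eq:cos}
\langle f,e\rangle=\int f\,d\nu>t\ge t\|f\|\|e\|.
\end{equation}

Suppose the design is nondegenerate. Along a segment of laws, each minor of a moment matrix is a polynomial in the mixing weight. So there is a finitely supported $Q$ at which both rank conditions hold, and they hold at $P_\tau=(1-\tau)P+\tau Q$ for all but finitely many $\tau$. Replace $P$ by $P_\tau$ and $e$ by $d\nu/dP_\tau$. Orthogonality is preserved, and the strict inequality between the two ends of \eqref{eq:cos} persists for small $\tau$.

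Finally, $e$ has mean zero because $1\in G$. Centering $f$ therefore preserves $\langle f,e\rangle$ and does not increase $\|f\|$. Normalize both functions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{(i)} By \eqref{eq:latent}, $\dpor=\langle r-g,e\rangle$ for each $g\in G$, so $|\dpor|\le\dist(r,G)\|e\|$. For $f'\in F$, Lemma \ref{lem:angle}(a) gives
\[
\|m-f'\|^2=\|(f-f')-e\|^2\ge\|f-f'\|^2-2s\|f-f'\|\|e\|+\|e\|^2\ge(1-s^2)\|e\|^2.
\]
Thus $\|e\|\le\Gamma\dist(m,F)$. The second inequality in (i) holds because $F$ and $G$ contain the constants.

\emph{(ii)} Subtract $\int m\,dP$ from $m$ and $f$. No cancellation means that $r=1+\eta m$ with $\eta\ne0$ and $\|m\|>0$. Then $\dun=-\eta\|m\|^2$ and $\dpor=\eta\langle m,e\rangle$, so
\begin{equation}\label{eq:ratio}
2\,\frac{\dpor}{\dun}-1=\frac{\|e\|^2-\|f\|^2}{\|f-e\|^2}.
\end{equation}
Write $x=\|e\|$ and $y=\|f\|$. Since $(x^2-y^2)^2+(2xy)^2=(x^2+y^2)^2$, Lemma \ref{lem:angle}(a) and the Cauchy--Schwarz inequality give
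\[
\|f-e\|^2\ge x^2+y^2-2sxy\ge\sqrt{1-s^2}\,|x^2-y^2|.
\]
So \eqref{eq:ratio} lies in $[-\Gamma,\Gamma]$.

\emph{(iii)} Fix $0<t<s$. Take $P,f,e$ from Lemma \ref{lem:angle}(b), and put $c=\langle f,e\rangle\in(t,1]$.

First use $m=tf-e$ and $v=e$ in the construction of populations. Then $tf$ is a solution, $\dpor=\eta$ and $S=\eta\|m\|$. Since $0<\|m\|^2=1+t^2-2tc\le1-t^2$, we get $\dpor/S\ge(1-t^2)^{-1/2}$.

Next use $m=v=yf-xe$, where $x,y>0$, $x^2+y^2=1$ and $2xy=t$. There is no cancellation, and $yf$ is a solution. The right side of \eqref{eq:ratio} equals $(x^2-y^2)/(1-tc)$. Its absolute value is at least $(1-t^2)^{-1/2}$, and exchanging $x$ and $y$ reverses its sign.

Let $t\uparrow s$. The last statements of the theorem follow from Lemma \ref{lem:angle}(b) and the construction, since the rank condition in the other arm persists for small $\eta$. Corollary \ref{cor:noharm} follows from (i)--(iii) and \eqref{eq:match}. \qed

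\subsection{Proof of Theorem \ref{thm:any}}\label{app:any}

Take a finitely supported population as constructed above, with $\dpor>CS>0$ and both rank conditions (we may assume $C>0$). These properties do not depend on the outcome scale $\varepsilon$. For $a'=0,1$ define $k\times k$ matrices by
\[
(M_{a'})_{ij}=\PP(W=i,Z=j\mid A=a'),\qquad N_{ij}=\PP(Y=1,W=i,Z=j\mid A=a).
\]
Both $M_{a'}$ are invertible, and $N=M_a/2+\varepsilon D$ with $D$ independent of $\varepsilon$.

Let $w(u)$ be the probability vector of $W$ given $U=u$. Choose $\beta>0$ with $\beta/k<w_i(u)$ for all $i$ and all $u$ in the support. Put $B=(1-\beta)I+\beta\mathbf 1\mathbf 1^T/k$. Each $B^{-1}w(u)$ is then a strictly positive probability vector. So $J_{a'}=B^{-1}M_{a'}$ is an invertible joint probability matrix with positive row sums. Put
\[
L=NM_a^{-1}B=B/2+\varepsilon DM_a^{-1}B.
\]
For small $\varepsilon$ we have $0\le L\le B$ entrywise.

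Define the second model as follows. Let $A$ be a fair coin, and draw $(U',Z)$ from $J_A$. Given $U'=l$, draw $(W,Y(a))$ independently of $(A,Z)$, with
\[
\PP(W=i\mid U'=l)=B_{il},\qquad\PP(W=i,Y(a)=1\mid U'=l)=L_{il}.
\]
Let $Y(1-a)$ be an independent fair coin. Assumptions \ref{a1}--\ref{a3} hold by construction. Completeness holds because $J_{a'}$ and $M_{a'}$ are invertible. The observed laws agree because $BJ_{a'}=M_{a'}$ and $LJ_a=N$.

In the second model $G$ contains every function of $U'$, so \eqref{eq:latent} shows that the proximal value is unbiased. That value depends only on the observed law, and equals $1/2+\dpor$. The ACE of the second model is therefore $\pm\dpor$. \qed

\medskip
If $s=0$, the worst case of $|\dpor|/S$ is at most one. Suppose it is not zero. Then $G$ does not contain every function on $\cU$, so a nonzero finitely supported measure $\nu$ annihilates $G$. Take a finitely supported $P$ that dominates $\nu$ and satisfies both rank conditions, and put $v=-m=d\nu/dP$. Then $f=0$ is a solution and $\dpor=S>0$. The construction above applies unchanged, so Theorem \ref{thm:any} also holds in this case.

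\section{One-Dimensional and Generic Designs}

\subsection{Proof of Theorem \ref{thm:scalar}}\label{app:scalar}

Enlarging $G$ cannot increase $s$, so we may suppose that $G$ is itself extended Chebyshev of dimension $k$. Divide each determinant in $R$ by the Vandermonde determinant. The quotient is a determinant of divided differences. It extends continuously to $\cU^k$, and the extended Chebyshev property says that it vanishes nowhere. Thus $R$ has constant sign, say positive, and $\kappa<\infty$. It remains to show that $s=(\kappa-1)/(\kappa+1)$.

Fix distinct points $u_0,\dots,u_k$. The measures on these points that annihilate $G$ are the multiples of $\nu_i=(-1)^i\det[z(u_l):l\ne i]$. Define $\omega_i$ in the same way from $w$, so that $\omega$ annihilates $F$. Put $R_i=\nu_i/\omega_i$. Since $R$ is symmetric, $R_i/R_j\le\kappa$. Let $c$ be the harmonic mean of the smallest and largest $R_i$. For $f\in F$,
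\[
\Bigl|\sum_i f(u_i)\nu_i\Bigr|=\Bigl|\sum_i f(u_i)\nu_i\Bigl(1-\frac c{R_i}\Bigr)\Bigr|\le\frac{\kappa-1}{\kappa+1}\sum_i|f(u_i)\nu_i|.
\]
By Lemma \ref{lem:dual}(b), $s\le(\kappa-1)/(\kappa+1)$.

Conversely, take a nonzero $f\in F$ that vanishes at all the points except $u_i$ and $u_j$. Then $f(u_i)\omega_i=-f(u_j)\omega_j\ne0$. By \eqref{eq:match},
\[
s\ge\frac{|\sum_lf(u_l)\nu_l|}{\sum_l|f(u_l)\nu_l|}=\frac{|R_i-R_j|}{R_i+R_j}.
\]
Taking the supremum gives the reverse inequality. \qed

\subsection{Proof of Theorem \ref{thm:generic}}\label{app:generic}

Take a nonconstant $f\in F$. Only countably many of its level sets have interior points. After subtracting a constant, we may suppose that $f$ takes both signs and that its zero set has empty interior. The closures of $\{f>0\}$ and $\{f<0\}$ then cover $\cU$, and removing their intersection $T$ disconnects $\cU$. Since $d\ge2$, the set $T$ is infinite.

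Choose distinct $x_0,\dots,x_n\in T$. The condition that the vectors $(1,z_1(x_i),\dots,z_n(x_i))$ be linearly independent is open and dense in $C(\cU,\R^n)$. Assume it. If $g\in G$ and $fg\le0$ everywhere, then $g$ vanishes on $T$, so $g=0$. Hence, for each nonzero $g\in G$, the product $fg$ is positive on a nonempty open set.

The convex function $g\mapsto\int\exp(fg)\,dQ$ on $G$ therefore tends to infinity along every ray, and it has a minimizer $g_*$. Let $P_*$ have $Q$-density $p_*\propto\exp(fg_*)$. The first-order condition is
\[
\int fg\,dP_*=0\qquad(g\in G).
\]
For $0<\tau<1$, let $P_\tau$ have density $p_\tau=(1-\tau)p_*+\tau$. Put $m_\tau=f/p_\tau$ and $v_\tau=f-\int f\,dP_\tau$. Then
\[
\frac f\tau-m_\tau=\frac{1-\tau}{\tau}\,\frac{fp_*}{p_\tau}
\]
is orthogonal to $G$ in $L^2(P_\tau)$. The functions $m_\tau,v_\tau,p_\tau,1/p_\tau$ are bounded uniformly in $\tau$. So the construction of populations applies with fixed $\eta$ and $\varepsilon$, and yields the stated bounds on the density and the propensity score. By \eqref{eq:latent},
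\[
\dpor=\varepsilon\eta\,\frac{1-\tau}{\tau}\int f^2\,dP_*\longrightarrow\infty\qquad(\tau\downarrow0).
\]
Since $S$ stays bounded, Theorem \ref{thm:main}(i) forces $\Gamma=\infty$. If the rank condition holds at $\tau=1$, it holds for all but finitely many $\tau$. \qed

\section{Proving Rigidity}\label{app:rigid}

\subsection{Proof of Theorem \ref{thm:rigid}}

If $G=\lambda F$, matching $f$ with $2\lambda f/(\inf\lambda+\sup\lambda)$ shows that $s\le(\kappa-1)/(\kappa+1)$.

Assume from now on that $s<1$. By \eqref{eq:match}, each $f\in F$ has the same zeros as some $g\in G$. We work in the interior of $\cU$ and take the first entry of $w$ to be $1$. The values of $w$ span $\R^k$. Either hypothesis implies $k\ge3$; in case (b) this is because an injective continuous scalar function on an interval is monotone. Put $n=k-1\ge2$.

Call a zero of $f\in F$ \emph{regular} if $\nabla f\ne0$ there. A \emph{frame} for $f$ is a list of regular zeros $x_1,\dots,x_n$ with $w(x_1),\dots,w(x_n)$ independent. For every zero $u$ of $f$, the vector $w(u)$ lies in the hyperplane they span, so
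\begin{equation}\label{eq:c}
w(u)=\sum_{i=1}^nc_i(u)w(x_i)
\end{equation}
for unique $c_i(u)$. Call the frame \emph{rich} if, for each $i\ne j$, there are two regular zeros at which $c_i$ and $c_j$ are nonzero and $c_i/c_j$ takes different values. By the implicit function theorem, a rich frame persists under small changes of $f$, and the $x_i$ can be chosen analytic in $f$.

\paragraph{Step 1a: a rich frame exists under (a).} After relabeling coordinates, $w,\partial_1w,\partial_2w$ are independent at some point. So the analytic function
\[
\det[w(x),\partial_1w(x),\partial_2w(x),w(y_1),\dots,w(y_{k-3})]
\]
is not identically zero. Choose $x_1,\dots,x_n$ generically, so that the $w(x_l)$ are independent and, for all $i\ne j$, this determinant is nonzero when $x=x_i$ and the $y$'s are the $x_l$ with $l\ne i,j$.

Let $f\ne0$ in $F$ vanish at all $x_l$, and let $\ell_j\in F$ satisfy $\ell_j(x_l)=\mathbf 1\{j=l\}$. On the zeros of $f$ we have $c_j=\ell_j$. For $i\neq j$, a combination of $f$ and $\ell_j$ with zero gradient at $x_i$ annihilates all $k$ columns of the determinant, so it is zero. Hence $\nabla f(x_i)$ and $\nabla\ell_j(x_i)$ are independent. There is thus a curve of regular zeros of $f$ through $x_i$ along which $c_j$ passes through $0$ with nonzero derivative, while $c_i(x_i)=1$. The frame is rich.

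\paragraph{Step 1b: a rich frame exists under (b).} On a small ball in $F$, the simple zeros $x_0,\dots,x_k$ are distinct analytic functions of $f$. We claim that, for generic $f$ in the ball, any $n$ of the vectors $w(x_i)$ are independent. Given the claim, take $x_1,\dots,x_n$ as the frame. Replacing one frame point by $x_0$ or $x_k$ shows that all $c_i(x_0)$ and $c_i(x_k)$ are nonzero. Replacing two frame points by both shows that the ratios differ. So the frame is rich.

If the claim fails, analyticity gives a minimal set of zeros, relabeled $x_0,\dots,x_p$ with $p+1\le n$, whose $w$-vectors are dependent throughout the ball. Injectivity gives $p\ge2$, so $k\ge p+2\ge4$. On a smaller open set there is a relation $\sum_{i=0}^pb_iw(x_i)=0$, unique up to scale, with analytic nonzero coefficients.

Moving $f$ in direction $v\in F$ moves $x_i$ at rate $-v(x_i)/f'(x_i)$. Differentiate the relation and pair it with any $\phi\in F$ that vanishes at $x_1,\dots,x_p$, and hence at $x_0$. This gives
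\[
\sum_{i=0}^pb_i\frac{\phi'(x_i)}{f'(x_i)}v(x_i)=0\qquad(v\in F).
\]
By uniqueness of the relation, $\phi'(x_i)/f'(x_i)$ does not depend on $i$. Therefore
\begin{equation}\label{eq:dep}
w(x_1),\dots,w(x_p),\,w'(x_1),\,w'(x_2)\quad\text{are dependent.}
\end{equation}
The map $f\mapsto(x_1,\dots,x_p)$ is a submersion, since $w(x_1),\dots,w(x_p)$ are independent. So \eqref{eq:dep} holds on an open set of $p$-tuples, and by analyticity for all of them.

Now choose $x_1$ with $w'(x_1)\ne0$. As $k\ge4$, two independent members of $F$ vanish together with their derivatives at $x_1$. Their Wronskian is nonzero at some $x_2$. Then $w(x_1),w'(x_1),w(x_2),w'(x_2)$ are independent. Since $p+2\le k$, we can choose $x_3,\dots,x_p$ to contradict \eqref{eq:dep}. This proves the claim.

\paragraph{Step 2: the matching map.} Take $f_0$ with a rich frame, and add a point $x_*$ so that $w(x_1),\dots,w(x_n),w(x_*)$ is a basis. Scale $f_0$ so that $f_0(x_*)=1$. For each of these $k$ points, some member of $F$ vanishes at the other $k-1$ but not at that one. By matching, the same is true of $G$. So $z(x_1),\dots,z(x_n),z(x_*)$ is also a basis.

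For $f$ near $f_0$ with $f(x_*)=1$, let $\Phi(f)$ be the unique member of $G$ that vanishes on the frame of $f$ and equals $1$ at $x_*$. It is analytic in $f$. It is a nonzero multiple of any match of $f$, so \emph{$\Phi(f)$ and $f$ have the same zeros}. These zeros determine $f$, so $\Phi$ is injective.

Thus $\Phi$ is an injective analytic map between $n$-dimensional affine spaces, defined near $f_0$. Their direction spaces are $F_0=\{v\in F:v(x_*)=0\}$ and $G_0=\{g\in G:g(x_*)=0\}$. By the constant rank theorem, $D\Phi$ is invertible on some ball. Restrict to that ball and rename its center $f_0$.

\paragraph{Step 3: the second derivative.} Fix $f$ in the ball, and for $v\in F_0$ put
\[
\Pi(v)=(D\Phi)^{-1}D^2\Phi(v,v)\in F_0.
\]
Let $u$ be a zero of $f$. If $v(u)=0$, then $\Phi(f+tv)(u)=0$ for all small $t$. Hence $D\Phi\,v$ and $D^2\Phi(v,v)$ vanish at $u$. Evaluation at $u$ is nonzero on $F_0$ and on $G_0$, as $1-f$ and $1-\Phi(f)$ show. So $D\Phi$ maps its kernel in $F_0$ onto its kernel in $G_0$, and
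\begin{equation}\label{eq:pi}
v(u)=0\quad\Longrightarrow\quad\Pi(v)(u)=0.
\end{equation}

Use $v_i=v(x_i)$ as coordinates on $F_0$. A quadratic form that vanishes on a hyperplane is divisible by its equation. So \eqref{eq:pi} at $x_i$ gives $\Pi(v)(x_i)=2v_iK_i(v)$ for a linear form $K_i$.

For a zero $u$ and $i\ne j$, take $v_i=c_j(u)$, $v_j=-c_i(u)$, and the other coordinates zero. By \eqref{eq:c}, $v(u)=0$. By \eqref{eq:pi} and \eqref{eq:c},
\[
0=\Pi(v)(u)=2c_i(u)c_j(u)\,(K_i-K_j)(v).
\]
Since the frame is rich, $K_i-K_j$ vanishes at two independent vectors of the $(i,j)$ coordinate plane. So it vanishes at the $i$th unit vector. This holds for all $j\ne i$, so all the forms agree at each unit vector and equal one form $K$. We conclude that $\Pi(v)=2K(v)v$.

In fixed affine coordinates on the ball, polarization gives
\begin{equation}\label{eq:pde}
\partial_i\partial_j\Phi=\xi_i\,\partial_j\Phi+\xi_j\,\partial_i\Phi
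\end{equation}
for analytic scalar functions $\xi_1,\dots,\xi_n$.

\paragraph{Step 4: integration.} This step is the smooth case of the fundamental theorem of projective geometry. For $j\ne i$, expand $\partial_j(\partial_i^2\Phi)=\partial_i(\partial_i\partial_j\Phi)$ using \eqref{eq:pde}. Comparing the coefficients of the independent vectors $\partial_j\Phi$ and $\partial_i\Phi$ gives
\[
\partial_i\xi_i=\xi_i^2,\qquad 2\partial_j\xi_i-\partial_i\xi_j=\xi_i\xi_j.
\]
Exchanging $i$ and $j$ shows that $\partial_j\xi_i=\xi_i\xi_j$ for all $i,j$. So $\xi_i=-\partial_i\log\pi$ for a positive function $\pi$ on the ball, and $\partial_i\partial_j\pi=0$. Equation \eqref{eq:pde} now gives $\partial_i\partial_j(\pi\Phi)=0$. Thus $\pi\Phi$ is affine, and it is the restriction of a linear map $L:F\to G$.

For every $f$ in the open cone generated by the ball, $Lf$ and $f$ have the same zeros. If $u$ is near a zero of $f_0$, the cone contains $f_0-f_0(u)$. So it meets the hyperplane $\{f:f(u)=0\}$ in a nonempty relatively open set, on which the linear form $f\mapsto(Lf)(u)$ vanishes. Hence
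\[
(Lf)(u)=\lambda(u)f(u)\quad\text{for all }f\in F,\qquad\text{where }\lambda=L1.
\]
Analyticity and continuity extend this identity to all of $\cU$. Since $L\ne0$, the function $\lambda$ is not identically zero, so $L$ is injective and $G=\lambda F$. As $1\in G$, the function $\lambda$ has no zeros. We may take it positive.

\paragraph{Step 5: the constant.} A function $g$ satisfying \eqref{eq:match} for $f_0$ vanishes on the frame of $f_0$, so $g=c\lambda f_0$ for a constant $c$. Thus $|1-c\lambda|\le s$ on the dense set $\{f_0\ne0\}$, and hence on $\cU$. It follows that $\lambda$ is bounded away from $0$ and $\infty$, with $\kappa\le(1+s)/(1-s)$. Together with the first paragraph of the proof, this gives $s=(\kappa-1)/(\kappa+1)$ and the stated value of $\Gamma$. \qed

\subsection{Proof of Corollary \ref{cor:logit}}

The space $F$ is $E_\mu=\spn\{e^{\mu_j^Tu}\}$ divided by a positive analytic function, and $G$ is obtained in the same way from $E_\theta$. If $d=1$, both are extended Chebyshev spaces, and Theorem \ref{thm:scalar} applies.

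If the $\mu_j$ are not collinear, the log odds of $W$ have Jacobian of rank at least two, so hypothesis (a) of Theorem \ref{thm:rigid} holds. If $\{\theta_j\}$ is a translate of $\{\mu_j\}$, then $G=\lambda F$ with $\lambda$ positive and continuous on a compact set, and $\Gamma<\infty$.

Conversely, if $\Gamma<\infty$, then $E_\theta=\tilde\lambda E_\mu$ for a positive function $\tilde\lambda$. Since $\tilde\lambda e^{\mu_1^Tu}\in E_\theta$, the function $\tilde\lambda$ is a nonzero exponential sum. Let $t$ be one of its exponents. Distinct exponentials are linearly independent, so $t+\mu_j\in\{\theta_l\}$ for every $j$. Both sets have $k$ elements, so $\{\theta_j\}=t+\{\mu_j\}$. \qed

\end{document}
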